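\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Differential Privacy over Hamming Codes\\ via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count is encoded with a binary Hamming code, sent over a binary symmetric channel (BSC) with crossover probability in $(0,\frac12)$, and released after maximum likelihood decoding. Rassouli and Varasteh found the least privacy loss of this release over all arrangements of the codewords, and showed that it is attained exactly when consecutive codewords are at distance three. We give a short, self-contained proof of their theorem. Once each output is relabeled by its complement, the transition probabilities are proportional to the exponential of a metric. A single triangle inequality then gives the exact privacy loss of every arrangement, optimal or not.
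\end{abstract}

\begin{IEEEkeywords}
Differential privacy, Hamming codes, binary symmetric channel, counting queries, Gray codes.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) limits how far one person's data can change the distribution of a released statistic \cite{DR}. The randomness it requires is usually added on purpose. Work on \emph{privacy for free} draws instead on randomness that a system already has, such as that of posterior sampling \cite{WFS} or of a wireless channel \cite{LS}.

When a count is sent over a noisy channel, its protection depends on how consecutive integers are encoded. Lolck and Pagh \cite{LP} designed error-correcting Gray codes for this purpose. Rassouli and Varasteh \cite{RV} fixed the code to be a Hamming code and optimized the assignment of counts to codewords. They determined the minimum privacy loss of the decoded count, together with all assignments that attain it.

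Their proof, the only one we know of, uses differentiation to show that ratios of transition probabilities are monotone in the Hamming distance. It then establishes three bounds: a strict lower bound for suboptimal arrangements, an upper bound for optimal ones through a chain of nested maximizations, and a matching lower bound. Finally, it builds an optimal arrangement from a basis of weight-three codewords.

This letter replaces the three bounds by one identity. We observe that the probability of decoding the \emph{complement} of $\mathbf z$ when $\mathbf x$ is sent is proportional to $e^{\rho(\mathbf x,\mathbf z)}$ for a metric $\rho$. The privacy loss between two codewords is therefore just their $\rho$-distance. The analysis of ratios gives way to the inequality $1-s-t\le(1-s)(1-t)$ for $s,t\ge0$, and all arrangements are handled at once.

Several ingredients come from earlier work. The count over a decoding sphere is in \cite{RV}, as is the use of a complementary codeword, which serves there as the witness for the lower bounds. Proving privacy by a triangle inequality is standard for mechanisms that decay exponentially in a metric \cite{CABP,RV2}. The identity $\max_{\mathbf z}[\rho(\mathbf x,\mathbf z)-\rho(\mathbf y,\mathbf z)]=\rho(\mathbf x,\mathbf y)$ is the one behind the Fr\'echet--Kuratowski embedding, and it is classical that an increasing subadditive function vanishing at zero maps metrics to metrics. Distance-three orderings of Hamming codes were constructed by Romanov \cite{Rom}. The ordering below applies Gray's reflection \cite{Gray} to the weight-three words of \cite{RV}; for this part we only shorten the description and the verification. None of these results is assumed in the proof.

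\section{Preliminaries}

\subsection{Differential Privacy}

A mechanism is $\epsilon$-differentially private if changing one entry of the dataset multiplies the probability of any set of outputs by at most $e^\epsilon$. The least such $\epsilon$ is its \emph{privacy loss}. When there are finitely many outputs, it is enough to check them one at a time.

\subsection{Hamming Codes}

Fix $q\ge2$, and put $n=2^q-1$ and $k=n-q$. The Hamming$(n,k)$ code $\mathcal C$ \cite{Ham} consists of the $2^k$ words in the null space over $\mathbb F_2$ of a matrix $\mathbf H$ whose columns are the $n$ nonzero vectors of $\mathbb F_2^q$. We number the positions so that column $j$ is the binary expansion of $j$. Write $d_H$ for the Hamming distance and $[a:b]$ for $\{a,\dots,b\}$. We use three elementary facts.

\begin{itemize}
\item Distinct codewords are at distance at least $3$, since the columns of $\mathbf H$ are nonzero and distinct.
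\item Every word is within distance $1$ of exactly one codeword, since its syndrome is zero or equals exactly one column.
\item The complement $\bar{\mathbf z}$ of a codeword $\mathbf z$ is a codeword, since each row of $\mathbf H$ has even weight $2^{q-1}$.
\end{itemize}

\begin{remark}
An \emph{arrangement} is a list $\mathbf c_0,\dots,\mathbf c_{2^k-1}$ of all the codewords, the count $i$ being sent as $\mathbf c_i$. As in \cite{RV}, the released value is the decoder's output. Changing one data entry moves a count by at most one, so the privacy loss of the arrangement is
\begin{equation}\label{loss}
\epsilon=\ln\max_{|i-j|=1}\ \max_{\mathbf c\in\mathcal C}\
\frac{\Pr\{\mathbf c\,|\,\mathbf c_i\}}{\Pr\{\mathbf c\,|\,\mathbf c_j\}},
\end{equation}
where $\Pr\{\mathbf c\,|\,\mathbf x\}$ is the probability that $\mathbf c$ is decoded when $\mathbf x$ is sent.
\end{remark}

\section{Main results}

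Throughout, the channel is a BSC with crossover probability $p\in(0,\frac12)$, and decoding is by maximum likelihood (ML), that is, to the nearest codeword. Define
\begin{equation*}
r\triangleq\frac{1-p}{p}>1,\qquad
\beta\triangleq\frac{r-r^{-1}}{1+nr},
\end{equation*}
and
\begin{equation*}
g(w)\triangleq r^w(1-\beta w).
\end{equation*}
One lemma is needed. Its second part says that $\rho\triangleq\ln g(d_H)$ is a metric.

\begin{lemma}\label{lem}
Let $\mathbf x,\mathbf y,\mathbf z\in\mathcal C$. Then
\begin{equation}\label{prob}
\Pr\{\bar{\mathbf z}\,|\,\mathbf x\}=p^n(1+nr)\,g\big(d_H(\mathbf x,\mathbf z)\big).
\end{equation}
Moreover, $g$ increases strictly on $[0:n]$ from $g(0)=1$, and
\begin{equation}\label{tri}
g\big(d_H(\mathbf x,\mathbf z)\big)\le
g\big(d_H(\mathbf x,\mathbf y)\big)\,g\big(d_H(\mathbf y,\mathbf z)\big).
\end{equation}
\end{lemma}

\begin{proof}
See the Appendix.
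\end{proof}

The following is Theorem 1 of \cite{RV}, supplemented by a formula for the loss of an arbitrary arrangement.

\begin{theorem}\label{thm}
Let counts be sent with the Hamming$(n,k)$ code over a BSC with $p\in(0,\frac12)$ and released after ML decoding. Every arrangement has privacy loss
\begin{equation}\label{exact}
\epsilon=\ln g(\Delta),\qquad
\Delta\triangleq\max_{i\in[0:2^k-2]}d_H(\mathbf c_i,\mathbf c_{i+1}).
\end{equation}
The minimum of $\epsilon$ over all arrangements equals
\begin{equation}\label{opt}
\epsilon^*=3\ln\frac{1-p}{p}
-\ln\frac{(1-p)n+p}{(1-p)n+p-3\frac{1-2p}{1-p}},
\end{equation}
and an arrangement attains it if and only if $d_H(\mathbf c_i,\mathbf c_{i+1})=3$ for every $i\in[0:2^k-2]$.
\end{theorem}

\begin{proof}
There are two steps:
\begin{enumerate}
\item Formula \eqref{exact} holds, and $\epsilon\ge\epsilon^*$ with equality exactly when all consecutive distances are $3$.
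\item Some arrangement has all consecutive distances equal to $3$.
\end{enumerate}

\emph{Step 1.} For any $\mathbf x,\mathbf y,\mathbf z\in\mathcal C$, Lemma~\ref{lem} gives
\begin{equation*}
\frac{\Pr\{\bar{\mathbf z}\,|\,\mathbf x\}}{\Pr\{\bar{\mathbf z}\,|\,\mathbf y\}}
=\frac{g\big(d_H(\mathbf x,\mathbf z)\big)}{g\big(d_H(\mathbf y,\mathbf z)\big)}
\le g\big(d_H(\mathbf x,\mathbf y)\big),
\end{equation*}
with equality at $\mathbf z=\mathbf y$. Since $\bar{\mathbf z}$ ranges over all of $\mathcal C$ and $g$ is strictly increasing, \eqref{loss} becomes \eqref{exact}. All consecutive distances are at least $3$, so $\epsilon\ge\ln g(3)$, with equality if and only if they all equal $3$. Substituting $\beta=\frac{1-2p}{(1-p)((1-p)n+p)}$ in $\ln g(3)=3\ln r+\ln(1-3\beta)$ gives \eqref{opt}.

\emph{Step 2.} Exactly $k$ integers $j\in[1:n]$ are not among the powers of two $1,2,\dots,2^{q-1}$. Write each of them as $j=2^a+b$ with $0<b<2^a$. Columns $b$, $2^a$ and $j$ of $\mathbf H$ sum to zero, so the word $\mathbf v_j$ with ones in just these three positions is a codeword. Its last one is in position $j$.

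Start from the list whose only entry is $\mathbf 0$. For each such $j$ in increasing order, replace the current list $\mathbf s_1,\dots,\mathbf s_N$ by
\begin{equation*}
\mathbf s_1,\ \dots,\ \mathbf s_N,\ \mathbf s_N\oplus\mathbf v_j,\ \dots,\ \mathbf s_1\oplus\mathbf v_j .
\end{equation*}
Consecutive entries remain at distance $3$, within each half and at the junction. No entry is repeated, because the old entries have a zero in position $j$ and the new ones have a one. After $k$ doublings the list holds $2^k$ distinct codewords, so it is the required arrangement.
\end{proof}

For example, let $n=7$ and name each word by the positions of its ones. Then $\mathbf v_3,\mathbf v_5,\mathbf v_6,\mathbf v_7$ are $123$, $145$, $246$, $347$, and Step 2 produces
\begin{gather*}
\emptyset,\ 123,\ 2345,\ 145,\ 1256,\ 356,\ 1346,\ 246,\\
2367,\ 167,\ 4567,\ 1234567,\ 1357,\ 257,\ 1247,\ 347.
\end{gather*}

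Formula \eqref{exact} also identifies the worst arrangements. They are exactly those with $\Delta=n$, in which some codeword is next to its complement. Their loss is
\begin{equation*}
\ln g(n)=(n-1)\ln\frac{1-p}{p}-\ln\frac{n(1-p)+p}{np+1-p},
\end{equation*}
which is the worst-case value stated in \cite{RV}.

\section{Conclusion}

For a Hamming code on a BSC with $p\in(0,\frac12)$ and ML decoding, the privacy loss between two codewords is a metric that increases strictly with their Hamming distance. The loss of an arrangement is thus determined by its longest step. The optimality theorem of Rassouli and Varasteh follows, because no step can be shorter than three and reflection makes every step equal to three.

\appendix[Proof of Lemma \ref{lem}]

By the definition of $\beta$, for every $w$,
\begin{equation}\label{expand}
(1+nr)\,g(w)=r^w+w\,r^{w-1}+(n-w)\,r^{w+1}.
\end{equation}

When $\mathbf x$ is sent, a given word that agrees with $\mathbf x$ in exactly $m$ positions is received with probability $p^nr^m$. The decoder outputs $\bar{\mathbf z}$ precisely when it receives $\bar{\mathbf z}$ or one of the $n$ neighbors of $\bar{\mathbf z}$. The word $\bar{\mathbf z}$ agrees with $\mathbf x$ in $w=d_H(\mathbf x,\mathbf z)$ positions. Of its neighbors, $w$ agree with $\mathbf x$ in $w-1$ positions and $n-w$ agree in $w+1$ positions. The total probability is $p^n$ times \eqref{expand}, which is \eqref{prob}.

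Clearly $g(0)=1$. For $w\in[0:n-1]$, \eqref{expand} gives
\begin{multline*}
(1+nr)\big(g(w+1)-g(w)\big)\\
=(r-1)\big(w\,r^{w-1}+(n-1-w)\,r^{w+1}\big),
\end{multline*}
which is positive since $r>1$ and $n>1$.

Finally, by the triangle inequality for $d_H$, we can write $d_H(\mathbf x,\mathbf z)=a+b$ with integers $0\le a\le d_H(\mathbf x,\mathbf y)$ and $0\le b\le d_H(\mathbf y,\mathbf z)$. From $1-\beta(a+b)\le(1-\beta a)(1-\beta b)$ we get $g(a+b)\le g(a)g(b)$. As $g$ is positive and increasing on $[0:n]$, this implies \eqref{tri}. \hfill$\square$

\end{document}
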